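# Linear Streaming Bandit: A Short and Complete Proof of the Multi-Pass Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao and Fang (2025) introduced the Linear Streaming Bandit and stated a regret bound, independent of the number of arms, for their $B$-pass algorithm CR-MPS. We give a short, self-contained proof of this bound for the same algorithm. It consists of one supermartingale, one observation about skipped arms, and one telescoping sum, and it lowers the leading constant from $4$ to $2+2/B$. It also closes a gap in the original argument, which overlooks that an arm skipped in one pass may be admitted in a later one.

## Introduction

In a streaming Multi-Armed Bandit, arms arrive one at a time and the learner can store only a few of them. The Linear Streaming Bandit of Shao and Fang (2025) gives each arm a visible profile vector that determines its mean reward linearly. Their main result, Theorem 1, says that CR-MPS attains regret $\tilde O(T^{2^B/(2^{B+1}-1)})$ with $B$ passes and two stored arms, however long the stream is.

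The original proof conditions on the standard confidence event for ridge regression. It then uses an accuracy lemma for the winner of each pass, bounds the gap of each visited arm, and counts the pulls of each pass separately. The gap bound assumes that an arm visited in pass $b$ has already reached the precision of pass $b-1$. However, CR-MPS does not remember which arms it skipped, so for $B\ge3$ this needs proof. The Appendix gives a run that satisfies the standard confidence event and exceeds the regret bound by a power of $T$.

The contributions of this paper are as follows.

- We prove the theorem from a single probabilistic lemma, which needs only a Gaussian integral and Ville's inequality. No result from the bandit literature is assumed.
- We shorten the analysis of the algorithm. One inequality about a skipped arm shows both that the best arm survives and that skipped arms never return. One telescoping sum replaces the $B$ separate pull counts.
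- We complete the proof for $B\ge3$. This costs one ingredient that the original does not have, a restart of the supermartingale at the end of a pass.

## Related Work

**Streaming Multi-Armed Bandit.** Agarwal, Khanna, and Patil (2022) established the exponent $2^B/(2^{B+1}-1)$ for $B$ passes over unstructured arms. Their algorithm already screens arms against an estimate of the best mean that is refined from pass to pass. Li et al. (2023) and He, Ye, and Zhang (2024) study the memory–regret trade-off further. These bounds grow with the number of arms.

**Linear Bandit.** The model, the algorithm, the precision schedule, and the plan of bounding gaps in pass $b$ by $6\sqrt{\beta_T}\epsilon_{b-1}$ are due to Shao and Fang (2025). We know of no other analysis of CR-MPS. Our lemma uses the method of mixtures (Robbins and Siegmund 1970), in the form that Abbasi-Yadkori, Pál, and Szepesvári (2011) developed for ridge regression. Mixing distributions chosen from past data appear in Flynn et al. (2023). The log-determinant potential is standard (Dani, Hayes, and Kakade 2008). What we add is to restart the mixture and evaluate it at twice the estimation error, which controls the movement of all later estimates.

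## Problem Setup

**Notation.** We write $\|x\|_V=\sqrt{x^\top Vx}$ and $s\wedge t=\min(s,t)$. "At time $t$" means after $t$ pulls.

### Linear Streaming Bandit

The arms form a finite set $\mathcal K\subset\mathbb R^d$, and $\|a\|_2\le L$ for every arm. Arm $a$ has mean $\mu_a=\langle a,\theta^*\rangle$, where $\|\theta^*\|_2\le S$. The constants $L,S$ are positive. Pull $t$ returns $r_t=\mu_{a_t}+\eta_t$, with

$$\mathbb E[e^{\alpha\eta_t}\mid\mathcal F_{t-1}]\le e^{\alpha^2\sigma^2/2}\qquad(\alpha\in\mathbb R),$$

where $\mathcal F_{t-1}$ is the history up to and including the choice of $a_t$. Each of the $B$ passes presents every arm once. The orders are arbitrary and may depend on the history.

**Regret Minimization.** Let $a^*$ be a best arm, $\mu^*=\mu_{a^*}$, and $\Delta_a=\mu^*-\mu_a$. A run stops after $T$ pulls, and its pseudo-regret is $R_T=\sum_{t=1}^T\Delta_{a_t}$.

## Regret Minimization

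CR-MPS measures arms more precisely in each pass and skips those that look worse than the previous winner. Fix $\lambda>0$ and $\delta\in(0,1)$, and put

$$V_t=\lambda I+\sum_{s\le t}a_sa_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}r_sa_s,\qquad e_t=\hat\theta_t-\theta^*,$$

$$\Lambda=d\ln\Big(1+\frac{TL^2}{\lambda d}\Big),\qquad X=\Lambda+2\ln\frac1\delta,\qquad \rho=\sqrt{\beta_T}=\sqrt\lambda S+\sigma\sqrt X.$$

> **Algorithm 1: CR-MPS (Shao and Fang 2025)**
>
> Given $\epsilon_0,\epsilon_1$, set $\epsilon_b=\epsilon_0(\epsilon_1/\epsilon_0)^{2-2^{1-b}}$. Below, $V$ and $\hat\theta$ denote current values.
>
> In pass $b=1,\dots,B$, treat each arriving arm $a$ as follows.
>
> 1. If $b>1$ and $\langle a,\hat\theta\rangle<m_{b-1}-2\rho\epsilon_{b-1}$, *skip* it.
> 2. Otherwise *admit* it: pull it while $\|a\|_{V^{-1}}\ge\epsilon_b$, then give it the *score* $\langle a,\hat\theta\rangle$.
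>
> Let $m_b$ be the highest score of pass $b$, and $\hat a_b$ the first arm to attain it. After pass $B$, pull $\hat a_B$ until time $T$.

**Theorem 1.** *Let $n=2^{B+1}-1$ and $A=6B\Lambda/T$. Run CR-MPS with*

$$\epsilon_0=\frac{LS}{3\rho},\qquad \epsilon_1=A^{2^{B-1}/n}\,\epsilon_0^{(2^B-1)/n}.$$

*There is an $N_0$, depending only on $d,B,L,S,\lambda,\sigma,\delta$, such that for every $T\ge N_0$, with probability at least $1-\delta$,*

$$R_T\le\Big(2+\frac2B\Big)\Big(\frac{LS}{3}\Big)^{1/n}\big(6\beta_TB\Lambda\big)^{(2^B-1)/n}\,T^{2^B/n}.$$

*In particular, $R_T=\tilde O\big((d^2B)^{(2^B-1)/n}\,T^{2^B/n}\big)$.*

**Remark.** Since $2+2/B\le4$, this gives the original bound. The original statement asks only that $N_0$ exist. Ours is larger than the threshold used in the original argument, but it is likewise independent of the arms, their number, and their order. We have corrected one misprint: in our copy of the source, the exponent of $A$ in $\epsilon_1$ has numerator $2^B-1$ instead of $2^{B-1}$ (see the Appendix).

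*Proof of Theorem 1.* Assume $\sigma>0$; the noiseless case is treated at the end of this section. The schedule is $\epsilon_b=\epsilon_0(A/\epsilon_0^2)^{(2^B-2^{B-b})/n}$, so

$$A\epsilon_{b-1}=\epsilon_B\epsilon_b^2\qquad(1\le b\le B).\tag{1}$$

Since $\operatorname{tr}V_t\le\lambda d+TL^2$, the AM–GM inequality for the eigenvalues gives

$$D_t:=\ln\det(V_t/\lambda)\le\Lambda\qquad(t\le T).\tag{2}$$

The good event comes from the following lemma, which is proved directly after the theorem.

**Lemma 1.** *Let $\tau$ be a stopping time, $0<p<1$, and $0<h<1/4$. With probability at least $1-p$, for all $0\le t\le T$,*

$$\|2e_t-e_{t\wedge\tau}\|^2_{V_{t\wedge\tau}}\le\gamma^2:=\frac{\lambda S^2+\sigma^2\big(\Lambda+d\ln\frac1h+2\ln\frac1p\big)}{1-4h}.$$

Take $p=\delta/B$ and $h=1/X$. As $T\to\infty$ we have $\gamma^2=\sigma^2X+O(\ln X)$, so $\rho-\gamma\to\sqrt\lambda S>0$. Each ratio $\epsilon_b/\epsilon_{b-1}$ decays polynomially in $T$, while $\rho=O(\sqrt{\ln T})$. Hence we can choose $N_0$ so that, for $T\ge N_0$, we have $X>4$, $\epsilon_1\le1$, and

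$$3\rho\epsilon_b\le(\rho-\gamma)\epsilon_{b-1}\qquad(1\le b\le B).\tag{3}$$

In particular, $\gamma<\rho$ and the $\epsilon_b$ decrease.

Let $\tau_j$ be the time at which pass $j$ ends, or $T$ if the run stops first. Apply Lemma 1 to $\tau_1,\dots,\tau_B$. By a union bound and Cauchy–Schwarz, with probability at least $1-\delta$, all arms $a$ and all $j\le B$ satisfy

$$|\langle a,\hat\theta_t\rangle-\mu_a|\le\rho\|a\|_{V_t^{-1}}\qquad(t\le\tau_B),\tag{4}$$

$$|\langle a,\hat\theta_t-\hat\theta_s\rangle|\le\gamma\|a\|_{V_{\tau_j}^{-1}}\qquad(s,t\ge\tau_j).\tag{5}$$

For (5) we used $2(\hat\theta_t-\hat\theta_s)=(2e_t-e_{\tau_j})-(2e_s-e_{\tau_j})$. The rest of the proof takes place on this event.

**Step I. A skipped arm never returns**

By (4), every score in pass $b$ is within $\rho\epsilon_b$ of the arm's mean. Suppose that $a$ is admitted in pass $j$ and skipped at time $s$ in pass $j+1$. Then $\|a\|_{V_t^{-1}}<\epsilon_j$ for all $t\ge\tau_j$, and

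$$\langle a,\hat\theta_s\rangle<m_j-2\rho\epsilon_j\le\mu^*-\rho\epsilon_j.\tag{6}$$

Combining (6) with (4) gives $\mu_a<\mu^*$. So $a^*$ is never skipped, and every completed pass $b$ has

$$m_b\ge\mu^*-\rho\epsilon_b.\tag{7}$$

Combining (6) with (5), and then using (3) and (7), gives

$$\langle a,\hat\theta_t\rangle<\mu^*-(\rho-\gamma)\epsilon_j\le\mu^*-3\rho\epsilon_b\le m_b-2\rho\epsilon_b$$

for all $t\ge s$ and every completed pass $b>j$. So $a$ is skipped in all later passes.

**Step II. Bounding the gaps**

An arm $a$ admitted in pass $b\ge2$ was therefore admitted in pass $b-1$, and it arrives with $\|a\|_{V^{-1}}<\epsilon_{b-1}$. The admission test, (4), and (7) give $\mu_a\ge m_{b-1}-3\rho\epsilon_{b-1}\ge\mu^*-4\rho\epsilon_{b-1}$. In pass 1, every gap is at most $2LS=6\rho\epsilon_0$. Thus

$$\Delta_a\le6\rho\epsilon_{b-1}\quad\text{for every arm admitted in pass }b.\tag{8}$$

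The final winner has $\mu_{\hat a_B}\ge m_B-\rho\epsilon_B$, so its gap is at most $2\rho\epsilon_B$ by (7).

**Step III. Summing the regret**

If pull $t$ belongs to pass $b$, then $\|a_t\|_{V_{t-1}^{-1}}\ge\epsilon_b$. Since $\epsilon_b\le1$,

$$D_t-D_{t-1}=\ln\big(1+\|a_t\|_{V_{t-1}^{-1}}^2\big)\ge\epsilon_b^2/2.$$

By (8) and (1), this pull costs at most $(12\rho\epsilon_B/A)(D_t-D_{t-1})$. The coefficient is the same in every pass, so the costs telescope. Using (2) and adding at most $T$ pulls of $\hat a_B$,

$$R_T\le\frac{12\rho\epsilon_B\Lambda}{A}+2\rho\epsilon_BT=\Big(2+\frac2B\Big)\rho\epsilon_BT.$$

Substituting $\epsilon_B=A^{(2^B-1)/n}\big(LS/(3\rho)\big)^{1/n}$ gives the stated bound. □

*Proof of Lemma 1.* Define

$$F_t(x)=\|e_t\|_{V_t}^2-\|x-e_t\|_{V_t}^2=2\langle x,V_te_t\rangle-\|x\|_{V_t}^2.$$

Since $V_te_t=\sum_{s\le t}\eta_sa_s-\lambda\theta^*$, we have

$$F_t(x)-F_{t-1}(x)=2\eta_t\langle x,a_t\rangle-\langle x,a_t\rangle^2.$$

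The noise assumption therefore makes $e^{F_t(x)/(2\sigma^2)}$ a supermartingale for each $x$. We mix over one variable up to time $\tau$ and over a fresh variable afterwards. With $u=t\wedge\tau$, let

$$H_t(x,y)=F_u(y)+F_t(x)-F_u(x)-h\|x\|_{V_u}^2,$$

$$M_t=\sqrt{\det(hV_u)}\int_{\mathbb R^d}\int_{\mathbb R^d}e^{H_t(x,y)/(2\sigma^2)}\,dx\,dy.$$

Consider the step from $t-1$ to $t$. If $\tau\ge t$, then at both times the $x$-integral cancels the prefactor, leaving a fixed multiple of $\int e^{F(y)/(2\sigma^2)}dy$. If $\tau<t$, then $u$ is frozen and only the term $F_t(x)$ changes. Which case holds is determined by $\mathcal F_{t-1}$, so $M_t$ is a nonnegative supermartingale by Tonelli's theorem.

The quadratic part of $H_t$ is $-\|y\|_{V_u}^2-\|x\|_{W_t}^2$, where $W_t=V_t-(1-h)V_u$ satisfies $0\prec W_t\preceq V_t$. The Gaussian integral gives

$$M_t=(2\pi\sigma^2)^d\sqrt{h^d/\det W_t}\;e^{\max H_t/(2\sigma^2)}.$$

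Here $W_0=h\lambda I$ and $\max H_0=\lambda\|\theta^*\|_2^2\le\lambda S^2$.

Ville's inequality (Ville 1939) states that a nonnegative supermartingale with constant initial value $M_0>0$ stays below $M_0/p$ with probability at least $1-p$. On that event, taking logarithms and using (2) gives $\max H_t\le(1-4h)\gamma^2$ for all $t\le T$. Since $F_t(2e_t)=0$,

$$\|2e_t-e_u\|_{V_u}^2-4h\|e_t\|_{V_u}^2=H_t(2e_t,e_u)\le(1-4h)\gamma^2.$$

Let $g=\max_{t\le T}\|2e_t-e_u\|_{V_u}$. The term at time $u$ shows that $\|e_u\|_{V_u}\le g$, so $\|e_t\|_{V_u}\le g$ by the triangle inequality. At the maximizing $t$, the last display gives $(1-4h)g^2\le(1-4h)\gamma^2$. □

**The noiseless case.** If $\sigma=0$, choose $N_0$ so that $\epsilon_1,\dots,\epsilon_B\le1$. Now $F_t(x)$ is nonincreasing in $t$, so for all $s\le t$,

$$\|2e_t-e_s\|_{V_s}^2=F_s(e_s)+F_t(2e_t)-F_s(2e_t)\le F_0(e_s)\le\lambda S^2=\rho^2.$$

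Taking $s=t$ gives (4), and hence (6), (7), and (8) for arms not previously skipped. If the arm in (6) is admitted again at time $t$ in pass $b$, then $\langle a,2e_t-e_s\rangle\le\rho\epsilon_j$, so

$$\mu_a\ge2\langle a,\hat\theta_t\rangle-\langle a,\hat\theta_s\rangle-\rho\epsilon_j\ge2(\mu^*-3\rho\epsilon_{b-1})-\mu^*.$$

Thus (8) holds for these arms too, and the rest of the proof is unchanged. □

## Conclusion

Restarting the mixture at the end of a pass confines all later estimates to an ellipsoid whose diameter, for $\sigma>0$ and large $T$, is less than the usual confidence radius. CR-MPS therefore eliminates arms permanently, although it keeps no record of them. Its regret bound then follows from one telescoping sum.

## Appendix: Two Corrections to the Original Argument

Neither point is used in the proof above.

**The exponent in $\epsilon_1$.** The last line of the original proof yields the stated bound when $A$ has exponent $2^{B-1}/n$. The exponent $(2^B-1)/n$ agrees with this for $B=1$ and makes the statement false for $B\ge2$. To see this, take $d=1$, $\theta^*=S$, and arms $-L,L$ in that order. The first arm would be pulled about $\epsilon_1^{-2}=T^{1-1/n+o(1)}$ times, and $1-1/n>2^B/n$.

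**The standard confidence event is not enough.** The original proof argues deterministically on

$$\mathcal G=\{\|e_t\|_{V_t}\le\sqrt{\beta_t}\text{ for all }t\},$$

where $\beta_t$ is $\beta_T$ with $t$ in place of $T$. Its threshold $N_0$ does not depend on the arms. We show that no argument of this form can succeed.

Take $B=3$, $d=2$, $L=S=\lambda=\sigma=1$, fixed $\delta$, and large $T$. Up to logarithmic factors, $\epsilon_1,\epsilon_2,\epsilon_3$ are $T^{-4/15},T^{-6/15},T^{-7/15}$, and the regret bound is $T^{8/15}$. Put $v=\rho\epsilon_1$, $\kappa=\epsilon_2/\epsilon_1$, and $\theta^*=(0,-0.65v)$. Passes 1 and 2 present

$$a^*=(1,0),\qquad c=(0,1.1\kappa),\qquad a=(0,1),\qquad c'=(0,1.2\kappa)$$

in this order, and pass 3 begins with $a$.

Since $V_t$ is diagonal, the noise of a pull can set the corresponding coordinate of $e_t$ to any value. Let that value be $0$, with three exceptions:

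| Pull | Value | Resulting $\lVert e_t\rVert_{V_t}/\rho$ | $\sqrt{\beta_t}/\rho$ |
|---|---|---|---|
| last of $a^*$ in pass 1 | $0.7v$ | $0.70+o(1)$ | $\sqrt{8/15}+o(1)>0.73$ |
| last of $c$ in pass 2 | $-0.7v$ | $0.77+o(1)$ | $\sqrt{12/15}+o(1)>0.89$ |
| last of $c'$ in pass 2 | $0.65v$ | $0.78+o(1)$ | $\sqrt{12/15}+o(1)>0.89$ |

At these pulls, the relevant diagonal entry of $V_t$ is asymptotic to $\epsilon_1^{-2}$, $1.21\epsilon_1^{-2}$, and $1.44\epsilon_1^{-2}$, respectively. Each exceptional error is reset to $0$ before the next appears, and the initial error has norm $o(1)$. So the run satisfies $\mathcal G$.

Pass 1 gives $m_1=0.7v$, so the threshold of pass 2 is $-1.3v$. That pass admits and pulls $a^*$, $c$, and $c'$, but skips $a$, whose estimate is $-1.35v$. It ends with $\hat\theta=0$ and $m_2=0$. Pass 3 therefore admits $a$ and pulls it about $\epsilon_3^{-2}=o(T)$ times, at a cost of $0.65v$ each. This costs $T^{2/3+o(1)}$, which exceeds the bound.
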